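\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{hyperref}
\hypersetup{colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\hJ}{\widehat J}
\newcommand{\hL}{\widehat L}
\newcommand{\hG}{\widehat\Gamma}
\newcommand{\LK}{L_{\rm KF}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}

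\begin{document}

\title{Learning the Kalman Gain without a Stability Constraint:\\ Two Thresholds in the Number of Records}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the innovations loss of a constant-gain filter when it is computed from $b$ independent output records of length $T$ and minimized over all gains, stabilizing or not. The system matrices are known, $(A,CA)$ is observable, and the noise is Gaussian with unknown positive definite covariances. We show that, for large $T$, order $\log T$ records make a stability constraint unnecessary. With high probability, plain gradient descent converges geometrically to a unique global minimizer, which is within $O(1/T+1/\sqrt{bT})$ of the Kalman gain. This holds for every initial gain of norm at most a fixed positive power of $T$, and for every initial gain if there is a single output. The logarithm is sharp: for each single-output system with at least two states, a small multiple of $\log T$ records leaves at least $T^{1/3}$ local minima at unstable gains, with probability tending to one. Consistency has a different threshold. If $b$ is fixed and $C$ has full row rank $p$, unconstrained minimization recovers the Kalman gain almost surely if and only if $b\ge p+1$.
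\end{abstract}

\section{Introduction}

When the noise covariances of a linear system are unknown, the simplest way to tune a Kalman filter is to run it on recorded outputs, average the squared innovations, and follow the gradient of this average with respect to the gain. The function being minimized, which we call the \emph{empirical innovations loss}, is a polynomial in the gain. It is defined whether or not the filter is stable.

The theory of this procedure has been developed on the set of stabilizing gains. Belabbas and Olshevsky \cite{BO} factored the gradient of the steady-state loss into an observability Gramian and a cross-covariance, and deduced that its gradient flow converges to the Kalman gain when $(A,CA)$ is observable. Earlier, Talebi, Taghvaei and Mesbahi \cite{TTM} analyzed exact and stochastic gradient descent for the predictor form of the filter, started from a stabilizing gain. For a single record, Simpson and Diehl \cite{SD} proved consistency of the stationary points that lie in a uniformly stable set of gains. They impose stability as a constraint, and conjecture that a bounded loss already implies it. Classical results for moving average models, such as \cite{AS,MF}, likewise restrict the roots of the model. To our knowledge, it has not been determined when the data themselves can take the place of the constraint.

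Related work changes the algorithm in order to deal with unstable parameters. Examples are projection \cite{HMR}, a sequence of discounted problems \cite{PUS}, and a sequence of one-step problems \cite{ZHB}. In system identification, cutting a record into short pieces is known to improve the smoothness of the loss \cite{RTUSA}. In linear regression with dependent data, the number of independent trajectories is known to govern the statistical rate \cite{TFS}.

In this paper we show that the need for a stability constraint is decided by the number $b$ of records, and that there are two thresholds. For a system with $p$ linearly independent outputs and $b\le p$, an exponentially unstable filter can fit arbitrarily long records better than the Kalman filter. From $b=p+1$ on, the global minimizer is consistent, but gradient descent can still be trapped. For single-output systems with at least two states, the traps persist until $b$ is of order $\log T$, where $T$ is the record length. Our main result is that order $\log T$ records are enough, for every system with nondegenerate Gaussian noise that satisfies the observability condition of \cite{BO}. For large $T$, unconstrained gradient descent then converges, with high probability, from all initial gains of norm up to a power of $T$, and from all initial gains when $p=1$.

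The proof does not approximate the empirical loss by the steady-state loss, which is undefined on most of this region. It rests on one direction in the space of gains, the direction that dilates all the poles of the filter at the same rate. Along it, the logarithm of the empirical loss grows at least in proportion to the memory of the filter, once that memory exceeds a constant.

\section{Problem Statement}\label{sec:setting}

The system is
\[
x_{t+1}=Ax_t+w_t,\qquad y_{t+1}=Cx_{t+1}+v_{t+1},\qquad t\ge0,
\]
with $x_t\in\R^n$ and $y_t\in\R^p$. The matrices $A$ and $C$ are known, and $A$ need not be stable. We write $H=CA$. The following assumption is in force throughout.

\begin{assumption}\label{assum}
The pair $(A,H)$ is observable. The vectors $x_0,w_t,v_{t+1}$, $t\ge 0$, are independent, centered and Gaussian, with covariances $P_0\succeq0$, $Q_w\succ0$ and $R_v\succ0$.
\end{assumption}

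For a gain $L\in\R^{n\times p}$ we use the filter of \cite{BO}, with the innovations numbered from zero:
\begin{equation}\label{eq:filter}
\delta_t=y_{t+1}-H\hat x_t,\qquad \hat x_{t+1}=A\hat x_t+L\delta_t,\qquad \hat x_0=0 .
\end{equation}
Let $F(L)=A-LH$, let $\rho(L)$ be its spectral radius, and let $\cS=\{L\mid\rho(L)<1\}$. The steady-state loss $J(L)=\lim_t\E\|\delta_t\|^2$ is defined on $\cS$, and its unique minimizer is the Kalman gain $\LK$.

We are given $b$ independent records $y^{(j)}_1,\dots,y^{(j)}_T$ of the output. Running \eqref{eq:filter} on each of them gives the empirical innovations loss
\[
\hJ(L)=\frac1{bT}\sum_{j=1}^b\sum_{t=0}^{T-1}\|\delta^{(j)}_t(L)\|^2,\qquad L\in\R^{n\times p}.
\]
We ask three questions.
\begin{enumerate}
\item What does the gradient of $\hJ$ do at gains that are not stabilizing?
\item How many records does gradient descent on $\hJ$ need in order to find the Kalman gain, if neither the initial gain nor the iterates are required to be stabilizing?
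\item How many records are needed for the global minimizer of $\hJ$ to be consistent?
\end{enumerate}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. We set
\[
r(L)=2+\|L\|,\qquad \rho_+(L)=\max\{1,\rho(L)\},
\]
and usually drop the argument $L$. A \emph{constant} depends only on $(A,C,Q_w,R_v,P_0)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide positive constants. Since $r\ge2$, an expression $r^{O(1)}$ also absorbs constant factors. For a power series $f(z)=\sum_kf_kz^k$ with matrix coefficients, $\|f\|_1=\sum_k\|f_k\|$ and $\|f\|_2^2=\sum_k\|f_k\|^2$.

\section{The Dilation Inequality}\label{sec:dilation}

To state the first result, we describe every filter relative to a deadbeat filter. By Brunovsk\'y's theorem \cite{Br}, applied to $(A^\T,H^\T)$, there are a gain $L_d$ and a basis $(e_{i,k})_{1\le k\le n_i}$ of $\R^n$ with the following properties. The matrix $N=F(L_d)$ satisfies $Ne_{i,1}=0$, the vectors $He_{i,1}$ are linearly independent, and
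\[
Ne_{i,k}=e_{i,k-1},\qquad He_{i,k}=0\qquad\text{for }k>1 .
\]
In particular $N^n=0$.

Let $u_t=\delta_t(L_d)$ and $B=L-L_d$, so that $F=N-BH$. The difference $\xi_t=\hat x_t(L)-\hat x_t(L_d)$ obeys
\begin{equation}\label{eq:xi}
\delta_t=u_t-H\xi_t,\qquad \xi_{t+1}=N\xi_t+B\delta_t=F\xi_t+Bu_t,\qquad\xi_0=0 .
\end{equation}
In terms of the power series $u(z)=\sum u_tz^t$ and $\delta(z)=\sum\delta_tz^t$, this says that $u=M_L\delta$ and $\delta=gu$, where
\begin{equation}\label{eq:Mg}
M_L(z)=I+\sum_{k=1}^nHN^{k-1}Bz^k,\qquad g(z)=M_L(z)^{-1}=I-\sum_{k\ge1}HF^{k-1}Bz^k .
\end{equation}
We have $\det M_L(z)=\det(I-zF)$. Since $(N,H)$ is observable, $B$ is a linear function of the coefficients of $M_L$.

Define $\Lambda$ by $\Lambda e_{i,k}=ke_{i,k}$. The \emph{dilation field} is
\[
\Xi(L)=\Lambda(L-L_d).
\]
Since $HN^{k-1}\Lambda=kHN^{k-1}$, the derivative of $M_L$ along $\Xi$ is $zM_L'(z)$. The flow of $\Xi$ thus replaces $M_L(z)$ by $M_L(e^sz)$, and multiplies every eigenvalue of $F$ by $e^s$. In particular,
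\begin{equation}\label{eq:dil}
dg_k(L)\cdot\Xi(L)=k\,g_k(L).
\end{equation}
Finally, we define the \emph{energy} and the \emph{memory} of the filter over $T$ steps by
\[
\cE(L)=\sum_{k<T}\Bigl(1-\frac kT\Bigr)\|g_k\|^2,\qquad
\tau(L)=\frac1{\cE(L)}\sum_{k<T}\Bigl(1-\frac kT\Bigr)(k+1)\|g_k\|^2 .
\]
Both are deterministic and at least $1$. The memory is the average time at which the energy of the impulse response arrives.

\begin{theorem}\label{thm:dilation}
There are constants $c_0,\sigma,\tau_0>0$ with the following property. If $T\ge4$, $\eta\in(0,1/2)$ and $b\ge c_0\log(T/\eta)$, then with probability at least $1-\eta$, simultaneously for all $L\in\R^{n\times p}$,
\[
\hJ(L)\asymp\cE(L)\qquad\text{and}\qquad
\langle\nabla\hJ(L),\Xi(L)\rangle\ge\sigma^2\bigl(\tau(L)-\tau_0\bigr)\cE(L).
\]
\end{theorem}

In words, a filter whose memory exceeds $\tau_0$ can always be improved on the data by contracting its poles. The content of the theorem is its uniformity over unstable gains, where both sides are exponentially large. The next example shows what must be excluded.

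\begin{example}[An unstable filter that reads the future]\label{ex}
Let $n=p=b=1$ and $\lambda=F(L)$, so that $\delta_t=\lambda^t\sum_{s\le t}u_s\lambda^{-s}$. Suppose that $|\lambda|>1$ and that $1/\lambda$ is a zero of the random power series $u(z)$. Then $\delta_t=-\sum_{k\ge1}\lambda^{-k}u_{t+k}$. The loss $\hJ(L)$ stays bounded as $T\to\infty$, while $\cE(L)$ grows exponentially.
\end{example}

\subsection{Proof of Theorem \ref{thm:dilation}}

Let $\Gamma$ be the covariance of $\mathbf u=(u_0,\dots,u_{T-1})\in\R^{pT}$, and let $\hG=b^{-1}\sum_j\mathbf u^{(j)}\mathbf u^{(j)\T}$. Let $G$ and $\dot G$ be the block lower triangular Toeplitz matrices of size $pT$ built from $(g_k)$ and $(kg_k)$. By \eqref{eq:dil},
\begin{equation}\label{eq:quad}
\hJ=\frac1T\Tr(G^\T G\,\hG),\qquad\langle\nabla\hJ,\Xi\rangle=\frac2T\Tr(G^\T\dot G\,\hG).
\end{equation}
We first estimate the means of these two quantities, and then their fluctuations.

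\begin{lemma}\label{lem:noise}
There are a constant $\sigma>0$ and polynomial matrices $\Theta=[\,\sigma I\ \ \Theta'\,]$ and $\Theta^0$, of degree at most $n$, such that
\[
u(z)=\Theta(z)\omega(z)+\Theta^0(z)\omega^0,
\]
where $\omega^0,\omega_0,\omega_1,\dots$ are independent standard Gaussian vectors. In particular $\|\Gamma\|_{\rm op}\lesssim1$, and $u$ is the sum of a white noise $\sigma\zeta$, with $\zeta$ standard, and a Gaussian process independent of $\zeta$.
\end{lemma}

\begin{proof}
Put $\nu_t=Cw_t+v_{t+1}$ and $\tilde x_t=x_t-\hat x_t(L_d)$. Then
\[
u_t=H\tilde x_t+\nu_t,\qquad \tilde x_{t+1}=N\tilde x_t+(w_t-L_d\nu_t).
\]
The vector $(w_t-L_d\nu_t,\nu_t)$ is an invertible linear image of $(w_t,v_{t+1})$, so its covariance is positive definite. For small $\sigma$ we may therefore realize it as $(0,\sigma\zeta_t)$ plus an independent Gaussian vector. The claim follows from $N^n=0$.
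\end{proof}

\begin{lemma}\label{lem:mean}
For every $L$, we have $\sigma^2\cE\le\E\hJ\lesssim\cE$ and $\E\langle\nabla\hJ,\Xi\rangle\ge2\sigma^2\tau\cE-O(\cE)$.
\end{lemma}

\begin{proof}
Consider the weights $a_k=1-k/T$ and $a^0_k=1/T$ for $k<T$, extended by zero. Write $\langle f,h\rangle_a=\sum_ka_k\Tr(f_k^\T h_k)$, and similarly for $a^0$. By Lemma \ref{lem:noise},
\begin{equation}\label{eq:mean}
\E\hJ=\|g\Theta\|_a^2+\|g\Theta^0\|_{a^0}^2 .
\end{equation}
The weights are nonincreasing, so multiplication by $z$ does not increase these seminorms. Also $a^0\le a$. Hence $\|gP\|_{a^0}^2\le\|gP\|_a^2\le\|P\|_1^2\,\cE$ for every polynomial matrix $P$. This gives the upper bound on $\E\hJ$, and the block $\sigma I$ of $\Theta$ gives the lower bound.

Write $\dot f=zf'(z)$. By \eqref{eq:dil}, the derivative of $g\Theta$ along $\Xi$ is $\dot g\Theta=z(g\Theta)'-g\dot\Theta$. The derivative of $\|g\Theta\|_a^2$ is therefore
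\[
2\sum_ka_kk\|(g\Theta)_k\|^2-2\langle g\Theta,g\dot\Theta\rangle_a\ge2\sigma^2(\tau-1)\cE-O(\cE).
\]
By the same computation, the derivative of the second term in \eqref{eq:mean} is at least $-O(\cE)$.
\end{proof}

The fluctuation of the derivative must be compared with $\tau\cE$. The next lemma makes this possible without losing a factor that depends on $T$. It is a finite-window version of the bound on the gain of a system by its Hankel singular values \cite{Gl}, and it does not require stability.

\begin{lemma}\label{lem:op}
For every $L$ and $T\ge4$, we have $\|G\|_{\rm op}^2\lesssim\tau\cE$. Moreover,
\[
\|G^\T G\|\le T\cE,\qquad\|G^\T\dot G\|\lesssim T\tau\cE .
\]
\end{lemma}

\begin{proof}
Let $l=\lfloor T/4\rfloor$. By \eqref{eq:Mg}, the block Hankel matrices $(g_{i+j+1})_{0\le i,j<l}$ and $(g_{i+j+2})_{0\le i,j<l}$ have rank at most $n$. Their squared Frobenius norms are at most $\sum_{k\le T/2}k\|g_k\|^2\le2\tau\cE$, so their nuclear norms are at most $\sqrt{2n\tau\cE}$. The nuclear norm of a block matrix dominates the sum of the nuclear norms of its diagonal blocks. The diagonal blocks of the two matrices are $g_1,\dots,g_{2l}$, and so $\sum_{k\le2l}\|g_k\|\lesssim\sqrt{\tau\cE}$. This bounds the operator norm of the part of $G$ formed by $g_0,\dots,g_{2l}$.

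For $k>2l$ we have $k+1\ge T/2$. The rest of $G$ thus has squared Frobenius norm $\sum_{2l<k<T}(T-k)\|g_k\|^2\le2\tau\cE$. This proves the first claim. The other two follow from $\|G\|^2=T\cE$ and $\|\dot G\|^2=\sum_{k<T}(T-k)k^2\|g_k\|^2\le T^2\tau\cE$.
\end{proof}

For a fixed matrix $\Phi$ with $\|\Phi\|\le1$, the variable $\Tr\Phi(\hG-\Gamma)$ has the law of $b^{-1}\sum_{i,j}\mu_i(\xi_{ij}^2-1)$. Here the $\xi_{ij}$ are independent standard Gaussians and $\sum_i\mu_i^2\le\|\Gamma\|_{\rm op}^2$. Bernstein's inequality \cite[Section 2.8]{Ve} gives a constant $c>0$ such that
\begin{equation}\label{eq:bern}
\mathbb P\bigl(|\Tr\Phi(\hG-\Gamma)|>s\bigr)\le2e^{-cbs^2},\qquad0<s\le1 .
\end{equation}
To make this uniform in $L$, we use the bound of Warren \cite{Wa}, in the form given in \cite{PR}: $k$ polynomials of degree at most $q$ in $d$ real variables realize at most $(O(kq))^d$ sign patterns in $\{-,0,+\}^k$.

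\begin{lemma}\label{lem:uniform}
Let $\Phi(L)$ be a deterministic $pT\times pT$ matrix whose entries are polynomials in $L$ divided by a common positive polynomial, all of degree at most $2T$. For each $\varepsilon\in(0,1)$ there is $c_\varepsilon$, depending only on $\varepsilon$ and the system, such that if $b\ge c_\varepsilon\log(T/\eta)$, then with probability at least $1-\eta$,
\[
|\Tr\Phi(L)(\hG-\Gamma)|\le\varepsilon\quad\text{for all $L$ with }\|\Phi(L)\|\le1 .
\]
\end{lemma}

\begin{proof}
Partition the gains with $\|\Phi(L)\|\le1$ according to the integers $\lfloor(pT)^2\Phi_{ij}(L)\rfloor$. These integers are determined by the signs of $O(T^4)$ polynomials of degree at most $2T$ in $np$ variables, so there are at most $T^{O(1)}$ classes. Pick one gain in each class. Apply \eqref{eq:bern} with $s=\varepsilon/2$ to the corresponding matrices, and to the $(pT)^2$ matrices whose only nonzero entry is a $1$. For large $c_\varepsilon$, all these bounds hold together with probability at least $1-\eta$. Within a class, each entry of $\Phi$ varies by at most $(pT)^{-2}$, which changes the trace by at most $\varepsilon/2$.
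\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dilation}]
The coefficient $g_k$ is a polynomial of degree at most $k$ in $L$. By Lemma \ref{lem:op}, the matrices $G^\T G/(T\cE)$ and $G^\T\dot G/(T\tau\cE)$ have Frobenius norm bounded by a constant for all $L$. We apply Lemma \ref{lem:uniform} to constant multiples of them, with $\eta/2$ and a small constant $\varepsilon$. By \eqref{eq:quad}, we obtain for all $L$ that $\hJ$ is within $\sigma^2\cE/2$ of its mean, and that $\langle\nabla\hJ,\Xi\rangle$ is within $\sigma^2\tau\cE$ of its mean. Lemma \ref{lem:mean} completes the proof.
\end{proof}

\section{Convergence of Unconstrained Gradient Descent}\label{sec:conv}

We consider the gradient flow
\begin{equation}\label{eq:flow}
\frac{d}{ds}L(s)=-\nabla\hJ(L(s)),\qquad L(0)=L_0,
\end{equation}
and gradient descent with backtracking. The latter is the iteration $L_{i+1}=L_i-h_i\nabla\hJ(L_i)$, where $h_i$ is the largest of $1,\frac12,\frac14,\dots$ for which
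\begin{equation}\label{eq:armijo}
\hJ(L_{i+1})\le\hJ(L_i)-\tfrac12h_i\|\nabla\hJ(L_i)\|^2 .
\end{equation}
Neither method tests for stability or uses $L_d$. The following is our main result.

\begin{theorem}[Logarithmically many records suffice]\label{thm:main}
Under Assumption \ref{assum}, there are constants $c_0,T_0,m,\gamma>0$ with the following property. Let $T\ge T_0$, $\eta\in(0,1/2)$ and $b\ge c_0\log(T/\eta)$. Put
\[
\cB=\R^{n\times p}\ \text{ if }p=1,\qquad\cB=\{L\mid r(L)\le T^\gamma\}\ \text{ if }p>1 .
\]
Then all of the following hold with probability at least $1-\eta$.
\begin{enumerate}
\item The loss $\hJ$ has a unique global minimizer $\hL$ on $\R^{n\times p}$. It is stabilizing, and
\[
\|\hL-\LK\|\lesssim\frac1T+\sqrt{\frac{\log(1/\eta)}{bT}} .
\]
\item The excess loss $D(L)=\hJ(L)-\hJ(\hL)$ satisfies
\[
\|\nabla\hJ(L)\|^2\ge r(L)^{-m}\,D(L)\bigl(1+D(L)\bigr)\quad\text{for all }L\in\cB .
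\]
In particular, $\hL$ is the only stationary point in $\cB$.
\item For every $L_0\in\cB$, the flow \eqref{eq:flow} converges to $\hL$, and
\[
D(L(s))\le\frac1{e^{\mu s}-1}\quad\text{for all }s>0,\qquad\text{where }\mu=r(L_0)^{-m}.
\]
\item For every $L_0\in\cB$, gradient descent with backtracking converges to $\hL$. For $\varepsilon\in(0,1)$, it satisfies $D(L_i)\le\varepsilon$ once $i\ge(r(L_0)T)^m\log(2/\varepsilon)$.
\end{enumerate}
\end{theorem}

Any fixed bounded set of initial gains lies in $\cB$ for large $T$. The bound in part 3 does not involve $T$, although the initial loss is exponentially large in $T$ when $\rho(L_0)>1$.

The records need not come from separate experiments. It is enough to restart the filter.

\begin{corollary}[One trajectory]\label{cor:single}
Cut one output trajectory into $b$ windows of length $T$, each preceded by $n$ samples that do not enter the loss. Run the deadbeat filter along the whole trajectory, and reset $\hat x$ to its estimate at the start of each window. Then Theorem \ref{thm:main} holds for the average squared innovation over the windows.
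\end{corollary}

\begin{proof}
On each window, \eqref{eq:xi} holds with $\xi$ starting at zero. For $t\ge n$, the vector $u_t$ depends only on $\omega_{t-n},\dots,\omega_t$. The windows of $u$ are therefore independent. Each has the law of $\mathbf u$ with $P_0$ replaced by the steady-state error covariance of the deadbeat filter.
\end{proof}

For fixed $\eta$, a trajectory of large length $T_{\rm tot}$ thus needs only $O(\log T_{\rm tot})$ restarts, and the resulting error is of order at most $T_{\rm tot}^{-1/2}$.

We turn to the proof of Theorem \ref{thm:main}. Theorem \ref{thm:dilation} handles gains with long memory. The following deterministic lemma shows that a gain with short memory and moderate norm is stabilizing. We prove it in the next section. In part 2, $1/(1-\rho)$ is read as $+\infty$ when $\rho\ge1$.

\begin{lemma}[The Growth Lemma]\label{lem:growth}
For every gain $L$ and every $k\ge0$,
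\begin{equation}\label{eq:power}
\|F^k\|\le\bigl(r(k+1)\bigr)^{O(1)}\max\{\rho,1/2\}^k .
\end{equation}
If $T\ge2n$, then in addition:
\begin{enumerate}
\item $r\lesssim\cE^{n/2}$;
\item $r^2\cE\gtrsim\min\{T,1/(1-\rho)\}$ and $r^2\cE\gtrsim\rho_+^{2T-2}/T$;
\item if $\tau\le T/(18n)$, then $\cE\le(r\tau)^{O(1)}$.
\end{enumerate}
\end{lemma}

For stabilizing gains we need two more lemmas. The first is a quantitative consequence of the gradient formula of \cite[Theorem 3.1]{BO}, which states that on $\cS$,
\begin{equation}\label{eq:BO}
\nabla J=-2W_oK,\qquad K=FPH^\T+(I-LC)Q_wC^\T-LR_v .
\end{equation}
Here $W_o=\sum_{k\ge0}(HF^k)^\T HF^k$, $P$ is the steady-state error covariance, and $K(\LK)=0$.

\begin{lemma}\label{lem:steady}
The Hessian of $J$ at $\LK$ is positive definite, and $\|\nabla J(L)\|\gtrsim r^{-2}\|L-\LK\|$ for all $L\in\cS$.
\end{lemma}

\begin{proof}
Let $\Delta=L-\LK$ and $X=P(L)-P(\LK)$, and let $\Sigma\succ0$ be the steady-state covariance of the Kalman innovations. These innovations are white, and their past is orthogonal to the Kalman error. Hence $X$ is the covariance of $\hat x_t(L)-\hat x_t(\LK)$ in steady state, and
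\[
X=FXF^\T+\Delta\Sigma\Delta^\T,\qquad K=FXH^\T-\Delta\Sigma .
\]
The second identity comes from \eqref{eq:BO} and $K(\LK)=0$. It follows that $J(L)-J(\LK)=\Tr(HXH^\T)=\Tr(W_o\Delta\Sigma\Delta^\T)$. Since $W_*=W_o(\LK)\succ0$, the claim about the Hessian holds.

With $F_*=F(\LK)=F+\Delta H$, the two identities give
\[
X-F_*XF_*^\T=-K\Delta^\T-\Delta K^\T-\Delta(\Sigma+HXH^\T)\Delta^\T .
\]
Multiply by $W_*$ and take the trace. The left side becomes $\Tr(HXH^\T)\ge0$, so $\|\Delta\|^2\lesssim\|K\|\,\|\Delta\|$.

Finally, $H(I-zN)^{-1}=M_L(z)H(I-zF)^{-1}$. Comparing the first $n$ coefficients and using the observability of $(N,H)$, we get $\|x\|^2\lesssim r^2\sum_{k<n}\|HF^kx\|^2$ for all $x$. Thus $\lambda_{\min}(W_o)\gtrsim r^{-2}$, and \eqref{eq:BO} gives the result.
\end{proof}

For $R\ge2$, let $\cS_R=\{L\mid r\le R,\ \rho\le1-1/R\}$.

\begin{lemma}\label{lem:approx}
There are constants $\alpha\in(0,1)$, $c_0$ and $T_0$ such that, if $T\ge T_0$ and $b\ge c_0\log(T/\eta)$, the following holds with probability at least $1-\eta$. The function $\hJ-J$ and its partial derivatives of order at most two are bounded by $T^{-1/3}$ on $\cS_{T^\alpha}$, and
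\[
\|\nabla\hJ(\LK)\|\lesssim1/T+\sqrt{\log(1/\eta)/(bT)} .
\]
\end{lemma}

\begin{proof}
Let $\partial$ be a partial derivative of order $0$, $1$ or $2$. By \eqref{eq:Mg} and \eqref{eq:power}, on $\cS_R$ we have $\|\partial g_k\|\le(R(k+1))^{O(1)}(1-1/R)^k$. Therefore $\|\partial G\|_{\rm op}\le R^{O(1)}$ and $\|\partial(G^\T G)\|/T\le R^{O(1)}/\sqrt T$. Since $J=\|g\Theta\|_2^2$, equation \eqref{eq:mean} gives
\[
\E\hJ-J=-\sum_{k\ge0}\min\{k/T,1\}\|(g\Theta)_k\|^2+\frac1T\sum_{k<T}\|(g\Theta^0)_k\|^2,
\]
so $|\partial(\E\hJ-J)|\le R^{O(1)}/T$. Take $R=T^\alpha$, with $\alpha$ so small that these factors $R^{O(1)}$ are at most $T^{1/6}$. The first claim follows from Lemma \ref{lem:uniform}, applied with $\varepsilon=1/2$ to the finitely many matrices $T^{-2/3}\partial(G^\T G)$. At $\LK$ we may take $R$ to be a constant. The second claim then follows from \eqref{eq:bern} and $\nabla J(\LK)=0$.
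\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the events of Theorem \ref{thm:dilation} and Lemma \ref{lem:approx}, each taken with $\eta/2$, and increase $T_0$ when needed. Since $\|\Xi\|\lesssim r$ and $\hJ\asymp\cE\ge1$,
\begin{equation}\label{eq:long}
\|\nabla\hJ\|\gtrsim\tau\hJ/r\qquad\text{whenever }\tau\ge2\tau_0 .
\end{equation}

\smallskip
\textbf{Step 1: near the Kalman gain.} By Lemma \ref{lem:steady}, $J$ is strongly convex on a fixed closed ball $\cV\subset\cS$ centered at $\LK$. For large $T$ we have $\cV\subset\cS_{T^\alpha}$. By Lemma \ref{lem:approx}, $\hJ$ is then strongly convex on $\cV$ with a constant modulus, $\hJ\lesssim1$ on $\cV$, and $\|\nabla\hJ(\LK)\|\lesssim T^{-1/3}$. So $\hJ$ has exactly one stationary point $\hL$ in $\cV$, and $\|\hL-\LK\|\lesssim\|\nabla\hJ(\LK)\|$. This is the error bound of part 1. Strong convexity also gives $\|\nabla\hJ\|^2\gtrsim D\gtrsim D(1+D)$ on $\cV$.

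\smallskip
\textbf{Step 2: away from the Kalman gain.} We claim that there is a constant $\beta>0$ such that
\begin{equation}\label{eq:far}
\|\nabla\hJ\|\ge r^{-O(1)}\hJ\qquad\text{if }L\notin\cV\text{ and }r\le T^\beta .
\end{equation}
If $\tau\ge2\tau_0$, this follows from \eqref{eq:long} for any $r$. Suppose that $\tau<2\tau_0$. Part 3 of Lemma \ref{lem:growth} gives $\cE\le r^{O(1)}$, and part 2 then gives $\min\{T,1/(1-\rho)\}\le r^{O(1)}$. For small $\beta$, both $r$ and this bound are at most $T^\alpha<T$, so $L\in\cS_{T^\alpha}$. If also $\beta<1/6$, then Lemmas \ref{lem:steady} and \ref{lem:approx} give $\|\nabla\hJ\|\gtrsim r^{-2}$. As $\hJ\le r^{O(1)}$, we obtain \eqref{eq:far}.

When $p=1$, the condition $r\le T^\beta$ can be dropped. Indeed, in that case $M_L=\det(I-zF)$, so $r\lesssim\rho_+^n$. If $\tau<2\tau_0$, parts 2 and 3 of Lemma \ref{lem:growth} give $\rho_+^{2T-2}\le T(2\rho_+)^{O(1)}$. For large $T$ this forces $\rho_+\le2$, and hence $r\le T^\beta$.

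\smallskip
\textbf{Step 3: the global minimizer.} By part 1 of Lemma \ref{lem:growth}, $\hJ$ is coercive, and the set $\{\hJ\le\hJ(\hL)\}$ lies in a ball of constant radius. By Steps 1 and 2, $\hL$ is the only stationary point in that ball. It is therefore the unique global minimizer. Since $\hJ(\hL)\asymp1$, we have $\hJ\asymp1+D$. Steps 1 and 2 now give the inequality of part 2 for all $L$ with $r\le T^\beta$, and for all $L$ if $p=1$.

\smallskip
\textbf{Step 4: confinement of the trajectory.} The sublevel set of an unstable $L_0$ may be exponentially large, so we bound the distance traveled instead, by a length argument of \L ojasiewicz type \cite{AMA}. By part 3 of Lemma \ref{lem:growth}, there is a constant $m'$ such that every gain satisfies $\tau>T/(18n)$ or $\tau\ge\hJ^{1/m'}/r$. Choose a constant $m_1\ge2m'$ with $2^{m_1/(2m')}\ge2\tau_0$. If $\hJ\ge r^{m_1}$, then $\hJ^{1/m'}/r\ge\hJ^{1/(2m')}\ge2\tau_0$. So \eqref{eq:long} applies in both cases, and
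\begin{equation}\label{eq:steep}
r\|\nabla\hJ\|\gtrsim\phi(\hJ)\quad\text{whenever }\hJ\ge r^{m_1},\qquad\text{where }\phi(x)=x\min\{T,x^{1/m_1}\}.
\end{equation}
While $\hJ\ge r^{m_1}$, the flow satisfies, for almost every $s$,
\[
\frac{d}{ds}\log r\le\frac{\|\nabla\hJ\|}{r}=\frac{-d\hJ/ds}{r\|\nabla\hJ\|}\lesssim\frac{-d\hJ/ds}{\phi(\hJ)} .
\]
Similarly, \eqref{eq:armijo} gives $\|L_{i+1}-L_i\|\le2(\hJ(L_i)-\hJ(L_{i+1}))/\|\nabla\hJ(L_i)\|$. Since $\phi$ is increasing, a step taken from a gain with $\hJ\ge r^{m_1}$ satisfies
\[
\log r(L_{i+1})-\log r(L_i)\lesssim\int_{\hJ(L_{i+1})}^{\hJ(L_i)}\frac{dx}{\phi(x)} .
\]
Let $r_0=r(L_0)$. By \eqref{eq:Mg}, $\hJ(L_0)\lesssim\cE(L_0)\le r_0^{O(T)}$. Hence
\[
\int_{\hJ(\hL)}^{\hJ(L_0)}\frac{dx}{\phi(x)}\le\int_{\hJ(\hL)}^{\hJ(L_0)}\Bigl(\frac1{Tx}+\frac1{x^{1+1/m_1}}\Bigr)dx\lesssim\log r_0 .
\]
For both methods, we thus have $r\le r_0^{O(1)}$ up to and including the first time at which $\hJ\le r^{m_1}$. From that time on, $\hJ\le r_0^{O(1)}$ by monotonicity, and part 1 of Lemma \ref{lem:growth} again gives $r\le r_0^{O(1)}$. So there is a constant $m_2\ge1$ such that $r\le r_0^{m_2}$ along the whole trajectory. We set $\gamma=\beta/m_2$. The inequality of Step 3 then holds along every trajectory that starts in $\cB$.

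\smallskip
\textbf{Step 5: the rates.} Along the flow, $dD/ds\le-\mu D(1+D)$ with $\mu=r_0^{-O(1)}$. Therefore $D/(1+D)\le e^{-\mu s}$, which is the bound in part 3.

For part 4 we need a lower bound on the step sizes. Fix a gain $L$. By \eqref{eq:power}, $\|F^k\|\le a\rho_+^k$ for $k\le T$, where $a=(rT)^{O(1)}$. If $\|Z\|\le1/(aT)$, expanding the power gives
\[
\|(F+Z)^k\|\le a(\rho_++a\|Z\|)^k\le3a\rho_+^k,\qquad k\le T .
\]
Also $\Tr\hG=T\hJ(L_d)\lesssim T$. By \eqref{eq:quad}, on a ball of radius $(rT)^{-O(1)}$ around $L$, the gradient and the Hessian of $\hJ$ are bounded by $(rT)^{O(1)}\rho_+^{2T-2}$. By part 2 of Lemma \ref{lem:growth}, this is at most $(rT)^{O(1)}\hJ(L)$. Hence every step size below $(rT)^{-O(1)}/\hJ(L)$ satisfies \eqref{eq:armijo} at $L$. It follows that $h_i\ge(r_0T)^{-O(1)}/(1+D(L_i))$, and so
\[
D(L_{i+1})\le\bigl(1-(r_0T)^{-O(1)}\bigr)D(L_i).
\]
Since $D(L_0)\le r_0^{O(T)}$, this gives the iteration bound. For both methods, $D\to0$ implies convergence to $\hL$, because $\hJ$ is coercive and has a unique minimizer.
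\end{proof}

\section{The Growth Lemma}\label{sec:growth}

The main point is that a slow or unstable mode of $F$ is always visible in the impulse response $g$, at the cost of one factor of $r$.

\begin{proof}[Proof of Lemma \ref{lem:growth}]
In a Schur basis, $F$ is the sum of a diagonal matrix of operator norm $\rho$ and a strictly triangular matrix of norm $O(r)$. In the expansion of $F^k$, every product with $n$ or more strictly triangular factors vanishes. Thus $\|F^k\|_{\rm op}\le\sum_{j\le\min\{k,n-1\}}\binom kj O(r)^j\rho^{k-j}$, which gives \eqref{eq:power}.

For part 1, the coefficients of $M_L=g^{-1}$ are polynomials of degree at most $n$ in $g_1,\dots,g_n$. They determine $B$ linearly, and $\|g_k\|^2\le2\cE$ for $k\le n$.

For the remaining parts we first show that
\begin{equation}\label{eq:window}
\max_{k<i\le k+n}\|g_i\|\gtrsim\rho^{k+n}/r\qquad\text{for all }k\ge0,\text{ if }\rho\ge1/2 .
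\end{equation}
Let $Fx=\lambda x$ with $\|x\|=1$ and $|\lambda|=\rho$. Then $(N-\lambda I)x=BHx$. Since $N$ is nilpotent, $(N-\lambda I)^{-1}$ is bounded on $|\lambda|\ge1/2$, so $\|Hx\|\gtrsim1/r$. Next, telescoping gives
\[
-F^n=N^n-F^n=\sum_{j<n}F^jBHN^{n-1-j},\qquad\text{hence}\qquad HF^{k+n}=\sum_{j<n}g_{k+j+1}HN^{n-1-j}.
\]
Applying the last identity to $x$ proves \eqref{eq:window}.

Part 2 is trivial if $\rho<1/2$. Otherwise, we sum \eqref{eq:window} over disjoint windows in $[1,T/2]$ and get
\[
r^2\cE\gtrsim\sum_{1\le j\le T/(2n)}\rho^{2nj}\gtrsim\min\{T,1/(1-\rho)\}.
\]
The second inequality of part 2 is trivial if $\rho\le1$. If $\rho>1$, it follows from \eqref{eq:window} with $k=T-1-n$, because all the weights in $\cE$ are at least $1/T$.

For part 3, let $l=n+\lceil2\tau\rceil$, so that $2l+n\le9n\tau\le T/2$. By Markov's inequality, the terms with $k\ge l$ contribute at most half of $\cE$. Using \eqref{eq:power},
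\[
\cE\le2\sum_{k<l}\|g_k\|^2\le(r\tau)^{O(1)}\rho_+^{2l}.
\]
On the other hand, $\rho_+^{2l}\lesssim r\sqrt{\cE}$. This is trivial if $\rho\le1$, and otherwise it follows from \eqref{eq:window} with $k=2l$. So $\cE\le(r\tau)^{O(1)}\sqrt{\cE}$, which proves part 3.
\end{proof}

\section{What Happens with Fewer Records}\label{sec:few}

We now show that the logarithm in Theorem \ref{thm:main} is needed, and that consistency of the global minimizer requires much less. In this section the records are initial segments of independent infinite trajectories, and we write $\hJ_T$ when the length matters. Almost surely, each series $u^{(j)}(z)$ converges in the open unit disk.

\begin{theorem}[Logarithmically many records are necessary]\label{thm:traps}
Suppose that Assumption \ref{assum} holds, $p=1$ and $n\ge2$. There is a constant $c>0$ such that, if $1\le b\le c\log T$, the following holds with probability tending to one as $T\to\infty$. The fixed bounded set $\{L\mid1<\rho(L)<3\}$ contains at least $T^{1/3}$ local minimizers of $\hJ$. It also contains a nonempty open set of initial gains from which the flow \eqref{eq:flow} never enters $\cS$.
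\end{theorem}

\begin{theorem}[The threshold for consistency]\label{thm:consistency}
Suppose that Assumption \ref{assum} holds. Let $b$ be fixed and let $T\to\infty$.
\begin{enumerate}
\item If $b\ge p+1$, then almost surely $\hJ_T$ has global minimizers for large $T$, and they converge to $\LK$. Moreover, every sequence of gains $L_T$ with $\sup_T\hJ_T(L_T)<\infty$ eventually lies in a compact subset of $\cS$.
\item Suppose that $b\le p$ and that $C$ has rank $p$. For every $\varepsilon>0$, with positive probability there is a gain $L$ such that all eigenvalues of $F(L)$ lie outside the unit circle and $\limsup_T\hJ_T(L)\le\varepsilon$. With positive probability, no stabilizing gain minimizes $\hJ_T$ for any large $T$.
\end{enumerate}
\end{theorem}

For the present model with $C$ of rank $p$, the implication conjectured in \cite{SD}, from bounded loss to uniform stability, therefore holds for arbitrary sequences of gains exactly when $b\ge p+1$.

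\subsection{Proof of Theorem \ref{thm:traps}}

The idea is that an unusually large component of the noise near one frequency creates a trap just outside the unit circle. There are order $T$ frequencies, and a small multiple of $\log T$ records cannot mask all such components.

Since $p=1$, the map $L\mapsto M_L=\det(I-zF)$ is an affine bijection onto the real polynomials of degree at most $n$ with constant term $1$. For $\lambda\in\mathbb C$, let $\cR_\lambda$ be multiplication by $(1-\lambda z)^{-1}$ modulo $z^T$, acting on $\mathbb C^T$. Put
\[
f(\lambda)=\Bigl(\sum_{j=1}^b\|\cR_\lambda\mathbf u^{(j)}\|^2\Bigr)^{1/2}.
\]
If $\lambda$ is an eigenvalue of $F$, then $\cR_\lambda\mathbf u$ is obtained from $\delta$ by multiplying by the other $n-1$ factors of $M_L$. Hence
\begin{equation}\label{eq:wall}
(bT\hJ(L))^{1/2}\ge4^{1-n}f(\lambda)\qquad\text{if $\rho(L)\le3$ and $\lambda$ is an eigenvalue of }F(L).
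\end{equation}
If $M_L=(1-\lambda z)(1-\bar\lambda z)$ with $\operatorname{Im}\lambda\ge|\lambda|/2>0$, then $\delta=\operatorname{Im}(\lambda\cR_\lambda\mathbf u)/\operatorname{Im}\lambda$. For this gain,
\begin{equation}\label{eq:floor}
(bT\hJ(L))^{1/2}\le2f(\lambda).
\end{equation}

Let $\kappa\ge20$ be a constant, chosen below. For $\theta\in(4\pi/T)\mathbb Z\cap[\pi/3,2\pi/3]$, we use the coordinate $s$ defined by $\lambda=e^{\ii\theta}(1+s/T)$. Let $\mathbb D_\theta$ be the disk $|s-\kappa|\le1$, and let $\lambda_\theta$ be its center. These disks are disjoint and lie outside the unit circle. Call $\theta$ \emph{good} if
\[
\min_{\partial\mathbb D_\theta}f>2\cdot4^{n-1}f(\lambda_\theta).
\]

\smallskip
\textbf{Step 1: each good frequency gives a trap.} Almost surely there is $\varrho\in(2,3)$, independent of $T$, such that $u^{(1)}(z)$ has no zero on $|z|=1/\varrho$. The last entry of $\cR_\lambda\mathbf u^{(1)}$ is $\lambda^{T-1}\sum_{t<T}u^{(1)}_t\lambda^{-t}$. So for large $T$ we have $f\ge2^T$ on $|\lambda|=\varrho$. On the other hand, $\|\cR_{\lambda_\theta}\|_{\rm op}\le e^\kappa T$, and $\sum_j\|\mathbf u^{(j)}\|^2\le T^2$ with probability tending to one. On that event, $f(\lambda_\theta)\le e^\kappa T^2$ for all $\theta$.

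Let $\cU_\theta$ be the compact set of gains such that $\rho\le\varrho$ and $F$ has an eigenvalue in $\mathbb D_\theta$. It contains the gain $L_\theta$ with $M_{L_\theta}=(1-\lambda_\theta z)(1-\bar\lambda_\theta z)$. At a boundary point of $\cU_\theta$, the matrix $F$ has an eigenvalue on $\partial\mathbb D_\theta$ or of modulus $\varrho$. If $\theta$ is good, \eqref{eq:wall} and \eqref{eq:floor} thus show that $\hJ>\hJ(L_\theta)$ on $\partial\cU_\theta$. So the interior of $\cU_\theta$ contains a local minimizer, and a flow started near $L_\theta$ cannot leave $\cU_\theta$. A gain belongs to at most $n$ of the sets $\cU_\theta$. It remains to find $nT^{1/3}$ good frequencies.

\smallskip
\textbf{Step 2: a signal that makes $\theta$ good.} Put $\theta'=\theta+2\pi/T$ and $d=T(e^{2\pi\ii/T}-1)$, so that $d\to2\pi\ii$. Define $\varphi\in\mathbb C^T$ by
\[
\varphi_t=\sqrt T\,\bigl[(e^{\ii\theta}-\lambda_\theta)e^{\ii\theta t}-(e^{\ii\theta'}-\lambda_\theta)e^{\ii\theta't}\bigr],\qquad0\le t<T,
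\]
and let $\psi_\theta=\varphi+\bar\varphi$. The real vectors $\psi_\theta$ are built from disjoint sets of Fourier modes. They are therefore orthogonal, and $\|\psi_\theta\|^2=2(\kappa^2+|\kappa-d|^2)$. Summing geometric series gives
\[
\frac{(\cR_\lambda\varphi)_t}{\sqrt T}=\frac\kappa s\,e^{\ii\theta(t+1)}-\frac{\kappa-d}{s-d}\,e^{\ii\theta'(t+1)}-\frac{d(s-\kappa)}{s(s-d)}\,\lambda^{t+1}.
\]
At $s=\kappa$ the last term vanishes, so $\|\cR_{\lambda_\theta}\varphi\|\le2T$. On $|s-\kappa|=1$, the first two terms have modulus at most $2$ each. For large $T$ and $t+1\ge T/2$, the last term there has modulus at least $\kappa^{-2}e^{\kappa/3}$. The same summation gives $\|\cR_\lambda\bar\varphi\|=O(1)$ on $\mathbb D_\theta$, because $e^{-\ii\theta}$ and $e^{-\ii\theta'}$ are at distance at least $1$ from this disk. We can therefore fix $\kappa$ so that, for large $T$,
\begin{equation}\label{eq:signal}
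\|\cR_{\lambda_\theta}\psi_\theta\|\le3T,\qquad\|\cR_\lambda\psi_\theta\|\ge4^{n+1}T\quad\text{on }\partial\mathbb D_\theta .
\end{equation}

\smallskip
\textbf{Step 3: the noise contains many such signals.} Let $\sigma\zeta$ be the white component of the first record, given by Lemma \ref{lem:noise}. The variables $a_\theta=\sum_{t<T}\zeta_t\psi_{\theta,t}/\|\psi_\theta\|$ are independent standard Gaussians. Fix $\theta$ and put $a=\sigma a_\theta/\|\psi_\theta\|$. Subtract $a\psi_\theta$ from $\mathbf u^{(1)}$, and let $f_\theta$ be the function $f$ for the modified records. These records are independent of each other and of $a_\theta$, and their covariances are at most $\Gamma$.

Let $Y_\theta$ be the average of $f_\theta^2$ over the circle $|s-\kappa|=2$. The function $f_\theta^2$ is subharmonic, so the Poisson formula gives $f_\theta^2\le3Y_\theta$ on $\mathbb D_\theta$. On that circle, the Frobenius norm of $\cR_\lambda$ is $O(T)$. Thus $Y_\theta$ is a sum of $b$ independent nonnegative Gaussian quadratic forms, each with mean at most $c_1T^2$ and variance at most $2c_1^2T^4$, for a constant $c_1$. If $b\le c\log T$, Chebyshev's inequality yields
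\begin{equation}\label{eq:cheb}
\mathbb P\bigl(Y_\theta>2cc_1T^2\log T\bigr)\le\frac2{c\log T}.
\end{equation}

Suppose that $a_\theta\ge\sqrt{\log T}$ and $Y_\theta\le2cc_1T^2\log T$. If $c$ is a small enough constant, then $f_\theta\le aT$ on $\mathbb D_\theta$. By \eqref{eq:signal} and the triangle inequality, $f(\lambda_\theta)\le4aT$, while $f\ge(4^{n+1}-1)aT$ on $\partial\mathbb D_\theta$. So $\theta$ is good.

The number of frequencies with $a_\theta\ge\sqrt{\log T}$ is binomial, with mean $\mu_T\gtrsim\sqrt{T/\log T}$. It exceeds $\mu_T/2$ with probability tending to one. Since $Y_\theta$ is independent of $a_\theta$, the number of these frequencies for which the event in \eqref{eq:cheb} occurs has mean at most $2\mu_T/(c\log T)$. By Markov's inequality, it is below $\mu_T/4$ with probability tending to one. This leaves at least $\mu_T/4\ge nT^{1/3}$ good frequencies. \qed

\subsection{Proof of Theorem \ref{thm:consistency}}

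Let $U(z)$ be the $p\times b$ matrix with columns $u^{(j)}(z)$. For a power series $f$, put $|f|_T^2=(bT)^{-1}\sum_{t<T}\|f_t\|^2$. Then $\hJ_T=|gU|_T^2$ and $|Pf|_T\le\|P\|_1|f|_T$. By Lemma \ref{lem:noise} and the law of large numbers, all sample autocovariances of $U$ converge almost surely. On that event, for every complex polynomial matrix $P$,
\begin{equation}\label{eq:lln}
|PU|_T\to\|P\Theta\|_2\ge\sigma\|P\|_2,
\end{equation}
uniformly over $P$ of a given size and degree with $\|P\|_2\le1$. The next lemma holds for any $b$.

\begin{lemma}\label{lem:barrier}
The following holds almost surely. Suppose that $T_i\to\infty$, $\sup_i\hJ_{T_i}(L_i)<\infty$ and $\limsup_i\rho(L_i)\le1$. Then along a subsequence, $L_i\to L\in\cS$ and $\hJ_{T_i}(L_i)\to J(L)$.
\end{lemma}

\begin{proof}
Write $M_i=M_{L_i}$. The polynomials $\det M_i$ are bounded, because $\rho(L_i)$ is bounded. Since $(\adj M_i)U=(\det M_i)M_i^{-1}U$, relation \eqref{eq:lln} shows that $\adj M_i$ is bounded. Hence each coefficient of $M_i^{-1}=\adj M_i/\det M_i$ is bounded, and so is $L_i$. Pass to a subsequence with $L_i\to L$. Then $\rho(L)\le1$.

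Suppose that $\rho(L)=1$. Then $\ell^*M_L(z_0)=0$ for some $z_0$ on the unit circle and some unit vector $\ell$. Let $P_k(z)=\ell^*\sum_{j<k}(z/z_0)^j$. The product $P_kM_L$ equals $1-(z/z_0)^k$ times the fixed polynomial $\ell^*M_L(z)/(1-z/z_0)$, so $\|P_kM_L\|_1$ is bounded in $k$. But \eqref{eq:lln} gives
\[
\sigma\sqrt k\le\lim_i|P_kM_i\,M_i^{-1}U|_{T_i}\le\|P_kM_L\|_1\sup_i\hJ_{T_i}(L_i)^{1/2},
\]
which is false for large $k$. So $L\in\cS$, and $M_i^{-1}\to M_L^{-1}$ in $\|\cdot\|_1$. Approximating $M_L^{-1}$ by polynomials in this norm and using \eqref{eq:lln}, we obtain $\hJ_{T_i}(L_i)\to\|M_L^{-1}\Theta\|_2^2=J(L)$.
\end{proof}

\begin{proof}[Proof of part 1]
We first show that, almost surely, $U(z)$ has rank $p$ at every point of the open unit disk. By Lemma \ref{lem:noise}, $U(z)=\sigma(Z_0+zZ_1)+\tilde U(z)$, where $Z_0$ and $Z_1$ are independent standard Gaussian matrices, independent of the analytic function $\tilde U$. Condition on $\tilde U$. The $p\times b$ matrices of rank less than $p$ form a finite union of manifolds of codimension at least $b-p+1\ge2$, over $\R$ or over $\mathbb C$.

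If $U(z)$ equals such a matrix $V$ at a real $z$, then, given $Z_1$, the matrix $Z_0$ is a smooth function of $(V,z)$. These are at most $pb-1$ real parameters. If this happens at a nonreal $z$, then $(Z_0,Z_1)$ is a smooth function of $(V,z)$, which are at most $2pb-2$ real parameters. Both events have probability zero.

In particular, $U_0$ has a right inverse. The relations $g_kU_0=(gU)_k-\sum_{j<k}g_jU_{k-j}$ then bound $g_1,\dots,g_n$ by a multiple of $1+(T\hJ_T)^{1/2}$, for $T>n$. Hence
\begin{equation}\label{eq:crude}
r(L)\le c_U\bigl(1+T\hJ_T(L)\bigr)^{n/2},
\end{equation}
where $c_U$ is random but does not depend on $T$ or $L$. So $\hJ_T$ is coercive, and minimizers exist.

Now let $T_i\to\infty$ and $\sup_i\hJ_{T_i}(L_i)<\infty$. We claim that $\limsup_i\rho(L_i)\le1$. If not, then along a subsequence there are points $z_i\to z_\infty$ with $|z_\infty|<1$, and unit vectors $\ell_i\to\ell$, such that $\ell_i^*M_{L_i}(z_i)=0$. Let $[f]_i$ denote the truncation of $f$ to degrees below $T_i$. The polynomial
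\[
M_{L_i}\,[M_{L_i}^{-1}U]_i-[U]_i
\]
has only terms of degrees $T_i,\dots,T_i+n-1$. By \eqref{eq:crude}, its coefficients grow at most polynomially in $T_i$, so its value at $z_i$ tends to zero. Multiplying by $\ell_i^*$ and passing to the limit gives $\ell^*U(z_\infty)=0$. This contradicts the rank property, and proves the claim.

Lemma \ref{lem:barrier} therefore applies to every subsequence of a sequence with bounded loss. Such a sequence is bounded and has all its limit points in $\cS$, which is the second assertion. Minimizers satisfy $\hJ_T(L_T)\le\hJ_T(\LK)$, and $\hJ_T(\LK)\to J(\LK)$. Each of their limit points $L$ thus has $J(L)\le J(\LK)$, and so $L=\LK$.
\end{proof}

\begin{proof}[Proof of part 2]
We construct the matrix version of Example \ref{ex}. Discarding records multiplies the loss by at most $p$, so we may assume $b=p$. Observability of $(A,CA)$ implies that $A$ is invertible. Hence $H$ has rank $p$, and $V=[He_{1,1},\dots,He_{p,1}]$ is invertible. By \eqref{eq:Mg}, the $i$th row of $V^{-1}M_LV-I$ is an arbitrary polynomial row of degree at most $n_i$ with zero constant term. For $\lambda\ge3$, there is thus a gain $L^\circ$ with
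\[
M_{L^\circ}(z)=V\operatorname{diag}\bigl((1-\lambda z)^{n_1},\dots,(1-\lambda z)^{n_p}\bigr)V^{-1}.
\]
All eigenvalues of $F(L^\circ)$ equal $\lambda$. For $L$ near $L^\circ$, the expansion of $M_L^{-1}$ at infinity is
\[
\sum_{k\ge0}\tilde g_kz^{-k}=I+\sum_{k\ge0}HF^{-k-1}Bz^{-k}.
\]
Since every $n_i\ge1$, we have $\sum_k(k+1)\|\tilde g_k\|\lesssim1/\lambda$ at $L^\circ$. By continuity, the same bound holds on a neighborhood of $L^\circ$.

Consider the Banach space of sequences of $p\times p$ matrices with norm $\sum_t2^{-t}\|U_t\|$. For $U$ in this space and $L$ near $L^\circ$, define the smooth map
\[
\Psi(L,U)=\sum_{t\ge0}F^{-t}BU_t .
\]
Put $B^\circ=L^\circ-L_d$. Since $BH=N-F$, the sum telescopes at $U=M_{L^\circ}$:
\[
\Psi(L,M_{L^\circ})=B+\sum_{t\ge1}F^{-t}(N-F)N^{t-1}B^\circ=B-B^\circ=L-L^\circ .
\]
By the implicit function theorem, for every $U$ close enough to $M_{L^\circ}$ there is a gain $L$ in the above neighborhood with $\Psi(L,U)=0$. The random sequence $U$ is this close with positive probability. Indeed, it almost surely belongs to the Banach space, and it has an independent white Gaussian component, whose law has full support there.

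When $\Psi(L,U)=0$, the solution of \eqref{eq:xi} for the matrix of records is
\[
\xi_t=\sum_{s<t}F^{t-1-s}BU_s=-\sum_{s\ge t}F^{t-1-s}BU_s .
\]
Hence $(gU)_t=\sum_{k\ge0}\tilde g_kU_{t+k}$, and
\[
\hJ_T(L)^{1/2}\le\sum_{k\ge0}\|\tilde g_k\|\,(1+k/T)^{1/2}\,|U|_{T+k}.
\]
By \eqref{eq:lln}, $\limsup_T\hJ_T(L)\lesssim\lambda^{-2}$, which is below $\varepsilon$ for large $\lambda$.

Finally, Lemma \ref{lem:barrier} shows that $\liminf_T\inf_{\cS}\hJ_T\ge J(\LK)>0$ almost surely, for any $b$. Taking $\varepsilon<J(\LK)$ gives the last assertion.
\end{proof}

\section{Conclusion}

We have determined how many records replace a stability constraint when the Kalman gain is learned from outputs, for Gaussian systems with $(A,CA)$ observable. First, with order $\log T$ records, contracting the poles lowers the empirical loss at every gain with long memory. Second, this makes plain gradient descent converge from all initial gains of norm up to a power of $T$, and from all initial gains if $p=1$. One trajectory with logarithmically many restarts serves equally well. Third, the logarithm is necessary for every single-output system with at least two states. Fourth, when $C$ has full row rank, consistency of the global minimizer requires exactly $p+1$ records.

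Some questions remain. For $p>1$, we have not excluded stationary points of norm larger than $T^\gamma$, although Theorem \ref{thm:dilation} shows that any such point has memory at most $\tau_0$. The logarithmic lower bound is proved only for $p=1$. Lastly, our constants and exponents depend on the system, including its dimension, and we have not made this dependence explicit.

\end{document}
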